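# Sharp constants for testing independence of high-dimensional samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the $n$ columns of one $p\times n$ matrix-variate normal observation are independent when the covariance $\Sigma$ of the variables is sparse and unknown. Chen and Liu detect correlations of size $\delta\sqrt{\log n/p}$ for $\delta>2\sqrt{A_p}$, where $A_p=p\|\Sigma\|_F^2/(\operatorname{tr}\Sigma)^2$, while their lower bound is $2$. We close this gap. Under weaker assumptions, a whitened statistic keeps the extreme value null limit and attains the constant $2$. This constant is attainable over sparse $\Sigma$ if and only if $\log p=o(n)$. When $\log p/n\to\beta>0$, we find the exact constant for covariances with hidden blocks of bounded size and attain it adaptively. It can pass through several phases as $\beta$ grows. We also estimate $\|\Sigma\|_F^2$ consistently from correlated samples with no upper bound on $p$, which answers a question of Chen and Liu.

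## 1. Introduction

Most high-dimensional procedures treat the samples as independent, and this can fail, as Efron (2009) observed for microarrays. The assumption is hard to check because the variables are correlated too. A standard model for the data matrix $X=(X_1,\dots,X_n)\in\mathbb R^{p\times n}$ is
$$X\sim N(\mu\mathbf 1',\Sigma\otimes\Psi),\qquad \operatorname{Cov}(X_i,X_j)=\psi_{ij}\Sigma,\qquad \psi_{ii}=1,$$
with $\mu$ and $\Sigma$ unknown. The hypothesis of interest is $H_0:\Psi=I$.

The closest earlier work is Chen and Liu (2018). They assume that $\Sigma$ and $\Psi$ both have eigenvalues bounded above and below and rows bounded in $\ell_\tau$ for some $\tau<2$. They also assume $cn\le p=\exp(o(n^\gamma))$, where $\gamma=(1-\epsilon)\wedge(2/\tau-1)$. Their max-type statistic has an extreme value null limit and detects signals $\delta\sqrt{\log n/p}$ for $\delta>2\sqrt{A_p}$ (Theorems 2.4 and 2.5 there). Their lower bound covers $\delta<2$ (Theorem 2.6 there).

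The two constants agree only for spherical $\Sigma$. For their example $\sigma_{ab}=0.8^{|a-b|}$, the constants are $4.27$ and $2$. Chen and Liu argue that estimators of $\Sigma^{-1}$ are too inaccurate to be plugged in. They also ask for an estimator of $A_p$ that is consistent under both hypotheses without the restriction on $p$.

Among related papers, Pan, Gao and Yang (2014) treat $p\asymp n$, and Hoff (2016) shows the limitations of invariant tests when $\Sigma$ is arbitrary. Wang et al. (2023) study a max-type test for serially correlated panels. To our knowledge, the optimal constant for sparse unknown $\Sigma$ has remained open. Our results are as follows.

1. If $\log p=o(n)$, an explicit test has the same null limit as that of Chen and Liu and attains the optimal constant $2$. It needs neither sparsity nor bounded eigenvalues of $\Psi$.
2. The quantity $A_p$ can be estimated consistently for all $p\ge cn$. As a result, the constant $2\sqrt{A_p}$ is attainable however large $p$ is.
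3. If $\log p/n\to\beta\in(0,\infty]$, the constant $2$ is no longer attainable. When $\Sigma$ has hidden blocks with limiting law $\pi$, the exact constant is $2\sqrt{A_\beta(\pi)}$, with $A_\beta(\pi)$ given by (3.1), for all but countably many $\beta$. One test attains it for every $\pi$.

Several ingredients come from earlier work. Weighting by a precision matrix was used for mean testing by Hall and Jin (2010) and Cai, Liu and Xia (2014). Covariance thresholding follows Bickel and Levina (2008), and polynomial approximation of functionals follows Lepski, Nemirovski and Spokoiny (1999). The partition in Section 3 is that of Narayanan (1991) and Chan et al. (2016). For two variables, its threshold is the database alignment threshold of Dai, Cullina and Kiyavash (2019). Our lower bound concerns a form of the broken sample problem (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025). Its new step is a sharp bound on the Fisher information about $\Psi$ in unlabelled rows.

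We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator, Frobenius and entrywise maximum norms. Principal submatrices are denoted by $B_S$, and $J=I-\mathbf 1\mathbf 1'/n$. Positive constants $c,C$ may vary between lines. Throughout, $n\to\infty$ and $p\ge cn$.

Section 2 gives the first two results, Section 3 the third, and Section 4 their limitations. All proofs are in the Appendix.

## 2. An optimal test of sample independence

Define
$$\bar\psi=1-\frac{\sum_{i\ne j}\psi_{ij}}{n(n-1)},\qquad D=J\Psi J-\bar\psi J,\qquad d_\Psi=\max_{i<j}|D_{ij}|.$$
We use two conditions, with fixed constants $c_0,c_1>1$, $0<c_2<1$ and $0<\tau<2$. None of our procedures uses these constants.

**(A1)** The eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$, and $\max_a\sum_b|\sigma_{ab}|^\tau\le c_1$.

**(A2)** $\bar\psi\ge c_2$.

Condition (A1) is the assumption of Chen and Liu on $\Sigma$. Condition (A2) only keeps the average correlation away from one; their assumptions imply $\bar\psi\to1$. The alternatives are
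$$\mathcal F(\delta)=\bigl\{\Psi\succ0:\ \psi_{ii}=1,\ \text{(A2) holds},\ d_\Psi\ge\delta\sqrt{\log n/p}\bigr\}.$$

**Remark.** The entry $D_{ij}$ equals their signal $d_{ij,\Psi}$ plus $n^{-2}\sum_{k\ne l}\psi_{kl}$. In the arXiv version, this term occurs in the proof of their Theorem 2.5 and is then dropped. It has to be kept: if $\Psi$ is equicorrelated, the centred data have exactly a null distribution, and correspondingly $D=0$.

### 2.1. Construction of the statistic

Put the columns of $X$ in uniformly random order. Let $N=n-1$ and
$$Y_i=X_i-\frac{\sqrt n\,\bar X+X_n}{\sqrt n+1},\qquad 1\le i\le N.$$
Under $H_0$, these vectors are independent $N(0,\Sigma)$. Let $\hat Q$ be a symmetric matrix computed from the pilot columns $Y_1,\dots,Y_m$, and put $T_{ij}=Y_i'\hat QY_j$. Let $\hat V_0$ be the average of $T_{ij}^2$ over $m<i<j\le N$. Our statistic is
$$\hat T=\frac{\max_{m<i<j\le N}T_{ij}^2}{\hat V_0\wedge\bar V}.$$
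The cap $\bar V$ prevents the alternative from inflating the denominator.

For $\log p=o(n)$ we use the *whitened version*. Set
$$\omega=\log\log n\wedge\log(n/\log p),\qquad m=\lceil e^{\omega/2}\log p\rceil .$$
Obtain $\hat\Sigma$ from $m^{-1}\sum_{i\le m}Y_iY_i'$ by setting to zero the entries of modulus below $e^{-\omega/8}$. With $\chi(x)=1/(x\vee\omega^{-1})$ applied to eigenvalues, take
$$\hat Q=\chi(\hat\Sigma),\qquad \bar V=(1+\omega^{-1})p.$$

Strong signals are caught separately. Put $\hat t=\operatorname{tr}(JX'XJ)/N$ and
$$\mathcal E=\bigl\{\|JX'XJ-\hat tJ\|_\infty>\hat t\log n/\sqrt p\bigr\}.$$
The test $\phi_\alpha$ rejects if $\mathcal E$ occurs or $\hat T\ge4\log n-\log\log n+q_\alpha$. Here $q_\alpha$ is the $1-\alpha$ quantile of the limit in Theorem 2.2.

### 2.2. Estimation of $A_p$ with no upper bound on $p$

For very large $p$, individual entries of $\Sigma$ cannot be located. Fluctuations of $Y_i'Y_j$, in turn, are confounded with small entries of $\Psi$. Products of four or more columns avoid both difficulties. They estimate the power sums $\sum_{a,b}\sigma_{ab}^r$ for $r\ge4$, and sparsity lets us extrapolate to $r=2$.

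Let $L=\lfloor(\log n)^{1/3}\rfloor$ and
$$P_L(x)=x^2\{1-(1-x^2/L)^{L^2}\}=\sum_{r=4,6,\dots,2L^2+2}\gamma_rx^r .$$
For $Z\in\mathbb R^{p\times r}$ and $w\in\mathbb R^p$, put
$$U_w(Z)=p^{-1/2}\sum_{a=1}^pw_a\prod_{t=1}^rZ_{at}.$$
For each $r$, form $\lfloor N/r\rfloor$ disjoint sets $G$ of $r$ columns, and let $\hat Z_G=Y_G(Y_G'Y_G/p)^{-1/2}$. Averaging over these sets, define
$$\hat A_p=\sum_r\gamma_r\operatorname*{ave}_{|G|=r}U_{\mathbf 1}(\hat Z_G)^2. \tag{2.1}$$

**Theorem 2.1.** Assume (A1), and let the eigenvalues of $\Psi$ lie in $[c_0^{-1},c_0]$. Uniformly in $p\ge cn$, both $\hat A_p/A_p$ and $\hat A_p\hat t^2/(p\|\Sigma\|_F^2)$ equal
$$1+O_P\bigl((\log n)^{-(2-\tau)/6}\bigr).$$

This yields the *unweighted version* of $\hat T$, which takes $m=0$, $\hat Q=I$, $\omega=\log\log n$ and $\bar V=(1+\omega^{-1})\hat A_p\hat t^2/p$.

### 2.3. Null distribution and optimal power

In the next two theorems, either $\log p=o(n)$ and the whitened version is used, or $p\ge n^3$ and the unweighted version is used. Convergence is uniform over $\mu$ and over $\Sigma$ satisfying (A1).

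**Theorem 2.2.** Under $H_0$, we have $\mathbb P(\mathcal E)\to0$ and, for every $t$,
$$\mathbb P(\hat T-4\log n+\log\log n\le t)\to\exp\bigl(-e^{-t/2}/\sqrt{8\pi}\bigr).$$
Thus $\phi_\alpha$ has asymptotic size $\alpha$.

**Theorem 2.3.** Let $\delta>2$. The power of the whitened test tends to one uniformly over $\mathcal F(\delta)$. The power of the unweighted test tends to one uniformly over $\mathcal F(\delta\sqrt{A_p})$.

The whitened test therefore matches the following lower bound, stated by Chen and Liu.

**Proposition 2.4.** If $\delta<2$, the minimax sum of the two error probabilities for testing $H_0$ against $\mathcal F(\delta)$ tends to one, even when $\mu$ and $\Sigma$ are known.

We include a proof because the second moment in their argument is $(1-a^2)^{-p}$ rather than $(1-a^2)^{-p/2}$. A truncation is therefore needed to reach the constant $2$.

## 3. Testing in exponential dimension

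Now let $\log p/n\to\beta\in(0,\infty]$. Only sufficiently dependent groups of variables can then be told apart from chance configurations.

### 3.1. The detection constant

Let $B$ be positive definite. For a family $\mathcal P$ of at least two disjoint nonempty index sets, put
$$\iota_B(\mathcal P)=\frac12\sum_{S\in\mathcal P}\log\det B_S-\frac12\log\det B_{\cup\mathcal P}.$$
This is the Kullback–Leibler divergence of the joint normal law of these groups from the product of their laws. The ratios $\iota_B(\mathcal P)/(|\mathcal P|-1)$ are the *critical values* of $B$.

A set is *$\beta$-connected* if each of its partitions into at least two parts has ratio above $\beta$. Singletons are always connected. The maximal $\beta$-connected sets are called *clusters*, and $\mathcal C_\beta(B)$ denotes their collection.

**Lemma 3.1.** If $\beta$ is not a critical value of $B$, the clusters partition the index set. Moreover, $\iota_B(\mathcal P)<\beta(|\mathcal P|-1)$ for every family $\mathcal P$ of at least two clusters.

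Let $\mathbb B$ be the compact space of symmetric matrices of order at most $k$ with eigenvalues in $[c_0^{-1},c_0]$. Let $\pi$ be any law on $\mathbb B$, and let $\bar k$ be the mean order. Denote by $\mathcal B(\pi,\varepsilon)$ the set of $\Sigma$ that, after some permutation of the variables, are block diagonal with blocks in $\mathbb B$ whose empirical law is within Prokhorov distance $\varepsilon$ of $\pi$. These matrices satisfy (A1) for a suitable $c_1$.

Call $\beta$ *regular* for $\pi$ if it is almost surely not a critical value of $B\sim\pi$. This excludes at most countably many $\beta$, and $\infty$ is always regular.

A *rule* is a measurable map $q$ from positive definite matrices to symmetric matrices of the same order. It must be bounded on compact sets and satisfy $q(\Pi B\Pi')=\Pi q(B)\Pi'$ for permutation matrices $\Pi$. Let $Q_q(B)=\bigoplus_{S\in\mathcal C_\beta(B)}q(B_S)$, and define
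$$A_\beta(\pi)=\inf_q\frac{\bar k\,\mathbb E_\pi\operatorname{tr}\{(Q_q(B)B)^2\}}{\{\mathbb E_\pi\operatorname{tr}(Q_q(B)B)\}^2}. \tag{3.1}$$
The infimum is over rules with nonzero denominator. By Cauchy–Schwarz and the choice $q=I$, it lies between $1$ and the limit of $A_p$. It equals $1$ when each block is one cluster. It equals the limit of $A_p$ when all variances are equal and all clusters are singletons.

### 3.2. Adaptive optimality

**Theorem 3.2.** Let $\log p/n\to\beta\in(0,\infty]$. There is a test $\phi^*$, not depending on $k$, $\pi$ or the constants in (A1)–(A2), with the following properties.

(i) Its size tends to zero uniformly under (A1).

(ii) If $\beta$ is regular for $\pi$, $\varepsilon_n\to0$ and $\delta>2\sqrt{A_\beta(\pi)}$, its power tends to one uniformly over $\Sigma\in\mathcal B(\pi,\varepsilon_n)$ and $\Psi\in\mathcal F(\delta)$.

**Theorem 3.3.** Let $\log p/n\to\beta\in(0,\infty]$ with $\beta$ regular for $\pi$, and let $\delta<2\sqrt{A_\beta(\pi)}$. For every $\varepsilon>0$, even when $\mu=0$ is known,
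$$\inf_\phi\Bigl\{\sup_{\Sigma\in\mathcal B(\pi,\varepsilon)}\mathbb E_{\Sigma,I}\phi+\sup_{\Sigma\in\mathcal B(\pi,\varepsilon),\,\Psi\in\mathcal F(\delta)}\mathbb E_{\Sigma,\Psi}(1-\phi)\Bigr\}\to1.$$
This remains true if every block is required to be the scalar $1$ or a principal submatrix of a matrix in the support of $\pi$.

By a diagonal argument, Theorem 3.3 also holds when $\varepsilon=\varepsilon_n\to0$ slowly enough. The two theorems therefore match.

**Corollary 3.4.** The following are equivalent.

(a) For every $\delta>2$, some test has both error probabilities tending to zero uniformly over (A1) and $\mathcal F(\delta)$.

(b) $\log p=o(n)$.

**Examples.** In both examples, $\beta$ is regular.

The block model in the simulations of Chen and Liu has ten variables per block with common correlation $1/2$. By symmetry, its clusters are either singletons or the whole block. The constant jumps from $2$ to $\sqrt{13}$ at $\beta=-\log\det B/18\approx0.252$.

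Next, let each block consist of two pairs of standardized variables, with correlation $0.8$ within pairs and $0.6$ between them. There are three phases:

| Range of $\beta$ | Clusters | $A_\beta$ |
|---|---|---|
| $\beta<\frac12\log\frac95$ | the whole block | $1$ |
| $\frac12\log\frac95<\beta<\log\frac53$ | the two pairs | $13/11$ |
| $\beta>\log\frac53$ | singletons | $59/25$ |

## 4. Discussion

Throughout the range studied by Chen and Liu, an unknown sparse $\Sigma$ costs nothing in the detection constant. A cost appears exactly when $\log p$ reaches the order of $n$. Their constant $2\sqrt{A_p}$ becomes optimal for standardized block models once no group of variables can be recovered.

For $\beta>0$ and sparse matrices without bounded blocks, we have only the bounds $2$ and $2\sqrt{A_p}$. The test $\phi^*$ uses exhaustive search and a diagonal argument, so it serves to establish attainability. The tests of Section 2 are explicit, but we have not studied their finite-sample behaviour.

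# Appendix

## A. Proofs of the results in Section 2

We argue along arbitrary parameter sequences, which gives uniformity. We also condition on the random ordering of the columns.

The vectors $h_i=e_i-(n^{-1/2}\mathbf 1+e_n)/(\sqrt n+1)$, $i\le N$, are orthonormal and orthogonal to $\mathbf 1$. Since $Y_i=Xh_i$,
$$Y\sim N(0,\bar\psi\Sigma\otimes\Gamma),\qquad \Gamma_{ij}=1\{i=j\}+h_i'Dh_j/\bar\psi .$$
The diagonal entries of $J\Psi J$ are at most $4$. After diagonalizing $\Sigma$, Bernstein's inequality gives
$$\|JX'XJ-(\operatorname{tr}\Sigma)J\Psi J\|_\infty+|\hat t-\bar\psi\operatorname{tr}\Sigma|=O_P(\sqrt{p\log n}). \tag{A.1}$$
Hence $\mathbb P(\mathcal E)\to0$ under $H_0$, and $\mathbb P(\mathcal E)\to1$ if $\|D\|_\infty>2\bar\psi\log n/\sqrt p$.

In power calculations we may therefore assume the opposite inequality. As $D\mathbf 1=0$ and $\bar\psi\le n/(n-1)$, it implies
$$\|\Gamma-I\|_\infty\le\frac{C\log n}{\sqrt p},\qquad |\Gamma_{ij}|\ge\Bigl(1-\frac1n\Bigr)|D_{ij}|-\frac{C\log n}{\sqrt{np}}\quad(i\ne j). \tag{A.2}$$
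These bounds also hold under $H_0$. When working with $Y$, we absorb $\bar\psi$ into $\Sigma$. This changes the constants in (A1) and leaves $A_p$ unchanged.

We need three lemmas, which are proved in Appendix B.

**Lemma A.1.** Assume (A1) and (A.2). Let $\hat Q$ be a function of $m$ columns of $Y$, with $\|\hat Q\|\le\omega$ and $m\log^2n=O(\sqrt p)$. For any fixed pair $i\ne j$ outside these columns,
$$Y_i'\hat QY_j=\Gamma_{ij}\operatorname{tr}(\hat Q\Sigma)+O_P(\omega\sqrt p).$$

**Lemma A.2.** Let $Z\in\mathbb R^{p\times s}$ and $w\in[-C,C]^p$ be random, with $\mathbb E\sum_a|Z_{au}|^t\le p(Ct)^{t/2}$ for all $u$ and all $t\ge2$. Let $G$ be a set of $r$ columns, $4\le r\le2L^2+2$. Suppose that, given a $\sigma$-field determining $w$ and the other columns, the columns in $G$ are independent centred normal vectors with covariances of norm at most $C$. Then, for $\eta\le1/s$,
$$\Bigl\|\sup_{\|\Delta\|_\infty\le\eta}\bigl|U_w((Z+Z\Delta)_G)-U_w(Z_G)\bigr|\Bigr\|_{L^2}\le n^{o(1)}(s\eta+s^2\eta^2\sqrt p).$$

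For the third lemma, let $g=\lfloor\sqrt n\rfloor$. A *group* consists of an auxiliary variable with law free of $\Psi$, which determines an integer $R$, together with $R$ independent $N(0,\Psi)$ vectors $z_u$. Either $R=\lceil p/g\rceil$, or $R$ is at most a constant times a Poisson variable of mean $O(p/g)$.

We observe a function $\mathcal O$ of the group that is equivariant under signed permutations of the $n$ coordinates. Put
$$W_{ij}=\sum_{u\le R}z_{ui}z_{uj},\qquad \mathcal I=\mathbb E_0\bigl\{\mathbb E_0(W_{12}\mid\mathcal O)^2\bigr\},$$
where the subscript $0$ refers to $\Psi=I$. Let $\Psi^{ij}=I+a(e_ie_j'+e_je_i')$ with $a=\delta'\sqrt{\log n/p}$. For $\delta'>\delta$ and large $n$, these matrices belong to $\mathcal F(\delta)$.

**Lemma A.3.** Suppose that $\limsup\delta'^2g\mathcal I/p<4$ and that $g$ independent copies of $\mathcal O$ are observed. Then the total variation distance between their null law and the uniform mixture of their laws under $\Psi^{ij}$, $i<j$, tends to zero.

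### A.1. Proof of Theorem 2.1

For $\hat A_p$ we use only (A1) and the fact that the eigenvalues of $\Gamma$ are bounded above and below. By scale invariance, assume $\operatorname{tr}\Sigma=p$.

The matrix $Z_G=Y_G\Gamma_G^{-1/2}$ has independent $N(0,\Sigma)$ columns. With probability tending to one, $\|Y'Y/p-\Gamma\|_\infty\le C\sqrt{\log n/p}$. On this event, simultaneously for all $G$,
$$\hat Z_G=Z_G(I+\Delta_G),\qquad \|\Delta_G\|\le Cr\sqrt{\log n/p}.$$
By Lemma A.2 with $s=r$, the difference $U_{\mathbf 1}(\hat Z_G)-U_{\mathbf 1}(Z_G)$ has $L^2$ norm at most $n^{-1/2+o(1)}$ on this event.

Put $f_G=U_{\mathbf 1}(Z_G)^2$. Independence of the columns and Gaussian hypercontractivity give
$$\mathbb Ef_G=p^{-1}\sum_{a,b}\sigma_{ab}^r\le C^r,\qquad \mathbb Ef_G^2\le9^r(\mathbb Ef_G)^2=n^{o(1)}.$$
Each $f_G$ is a polynomial of degree $2r$ in the standard normal matrix $\Sigma^{-1/2}Z_G$. For fixed $r$, the joint covariance of these matrices has norm at most $\|\Gamma\|\|\Gamma^{-1}\|$. The Gaussian Poincaré inequality and the Hermite expansion yield
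$$\operatorname{Var}\Bigl(\sum_Gf_G\Bigr)\le C\sum_G\mathbb E\|\nabla f_G\|^2\le2rC\sum_G\mathbb Ef_G^2.$$
Since $\sum_r|\gamma_r|\le e^L=n^{o(1)}$, it follows that
$$\hat A_p=p^{-1}\sum_{a,b}P_L(\sigma_{ab})+O_P(n^{-1/2+o(1)}).$$
For $x^2\le L$,
$$0\le x^2-P_L(x)\le x^2e^{-Lx^2}\le|x|^\tau L^{-(1-\tau/2)}. \tag{A.3}$$
Together with (A1) and $A_p\ge1$, this proves the first claim. The second follows from (A.1) and $\bar\psi=1+O(1/n)$. ∎

### A.2. Proof of Theorems 2.2 and 2.3

Let $V=\operatorname{tr}\{(\hat Q\Sigma)^2\}$. We first show that, under (A.2), $V\asymp p$ with probability tending to one, and
$$\frac{\bar V}{V}=1+\frac{1+o_P(1)}\omega,\qquad \frac{(\operatorname{tr}\hat Q\Sigma)^2}{pV}=\begin{cases}1+o_P(1)&\text{(whitened)},\\ 1/A_p&\text{(unweighted)}.\end{cases} \tag{A.4}$$

In the unweighted case, $p\ge n^3$ gives $\|\Gamma-I\|\to0$. The preceding proof and (A.1) then imply (A.4).

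In the whitened case, $m=o(n)$ and $m\log^2n=o(\sqrt p)$. The pilot block of $\Gamma$ is thus $I+o(1)$ in operator norm. By Bernstein's inequality and (A.2), the pilot second moment matrix differs from $\Sigma$ by $O_P(e^{-\omega/4})$ in maximum norm.

Put $u=e^{-\omega/8}$. When this error is below $u/2$, we have $|\hat\sigma_{ab}-\sigma_{ab}|\le C(|\sigma_{ab}|\wedge u)$. Hence $\|\hat\Sigma-\Sigma\|_F^2\le Cpu^{2-\tau}$. The function $\chi$ is $\omega^2$-Lipschitz, and therefore also $\omega^2$-Lipschitz on symmetric matrices in Frobenius norm. Since $\chi(\Sigma)=\Sigma^{-1}$ for large $n$,
$$\|\hat Q-\Sigma^{-1}\|_F\le C\omega^2u^{1-\tau/2}\sqrt p=o(\sqrt p/\omega).$$
This gives (A.4).

*Null distribution.* Condition on the pilot, and let $\theta_a$ be the eigenvalues of $\Sigma^{1/2}\hat Q\Sigma^{1/2}$. Then
$$\mathbb Ee^{sT_{ij}}=\prod_a(1-s^2\theta_a^2)^{-1/2}. \tag{A.5}$$
The variable $\xi_{ij}=T_{ij}/\sqrt V$ is standardized. Its $r$th cumulant is at most $r!K_n^{2-r}$ in modulus, where $K_n=c\sqrt p/\omega$. Under this cumulant condition, its tails are asymptotic to normal tails uniformly for $0\le x=o(K_n^{1/3})$ (Statulevičius, 1966). With $x_n=4\log n-\log\log n+t$, we obtain
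$$\binom{N-m}2\mathbb P(\xi_{ij}^2>x_n)\to e^{-t/2}/\sqrt{8\pi}.$$
For distinct $i,j,l$, the variables $(\xi_{ij}\pm\xi_{il})/\sqrt2$ have the law of $\xi_{ij}$. Therefore
$$\mathbb P(\xi_{ij}^2>x_n,\ \xi_{il}^2>x_n)\le2\,\mathbb P(\xi_{ij}^2>2x_n)=n^{-4+o(1)}.$$

Each $\xi_{ij}$ is independent of all those indexed by pairs disjoint from $\{i,j\}$. By Theorem 1 of Arratia, Goldstein and Gordon (1989), the error of the Poisson approximation is at most the sum, over overlapping pairs, of the joint exceedance probabilities and the products of the marginal ones. This sum is $n^{-1+o(1)}$, so $\max\xi_{ij}^2$ has the stated limit.

Finally, $\hat V_0/V$ is a U-statistic with mean one and variance $O(1/n)$. By (A.4), the cap is inactive with probability tending to one. Theorem 2.2 follows.

*Power.* With probability tending to one, the random ordering places a pair attaining $d_\Psi$ outside the pilot and the last column. For this pair, Lemma A.1, (A.2), (A.4) and $\omega=o(\sqrt{\log n})$ give
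$$\hat T\ge T_{ij}^2/\bar V\ge(\delta^2-o_P(1))\log n$$
in both versions. Since $\delta^2>4$, Theorem 2.3 follows. ∎

### A.3. Proof of Proposition 2.4

The rows of $\Sigma^{-1/2}(X-\mu\mathbf 1')$ are independent $N(0,\Psi)$. Supply extra rows to form $g$ fully observed groups of size $\lceil p/g\rceil$. Then $g\mathcal I/p\to1$, and Lemma A.3 applies with $\delta<\delta'<2$. ∎

## B. Proofs of the technical lemmas

### B.1. Proof of Lemma A.1

Let $P$ index the pilot. By (A.2), $\|\Gamma_P-I\|\to0$. Write $Y_i=\hat Y_i+\check Y_i$, where $\hat Y_i=Y_P\Gamma_P^{-1}\Gamma_{Pi}$. Then $\mathbb E\|\hat Y_i\|^2\le Cm\log^2n$.

The pair $(\check Y_i,\check Y_j)$ is independent of $Y_P$ and has cross-covariance $\{\Gamma_{ij}+O(m\log^2n/p)\}\Sigma$. Given $Y_P$, the term $\check Y_i'\hat Q\check Y_j$ therefore has mean $\Gamma_{ij}\operatorname{tr}(\hat Q\Sigma)+O(\omega m\log^2n)$ and variance $O(\omega^2p)$. The two mixed terms are $O_P(\omega\sqrt m\log n)$, and $\hat Y_i'\hat Q\hat Y_j=O_P(\omega m\log^2n)$. ∎

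### B.2. Proof of Lemma A.2

Expand the difference by multilinearity. The terms of degree $l$ in $\Delta$ number at most $\binom rl s^l$. Each is bounded by $\eta^l|U_w(Z_{u_1},\dots,Z_{u_r})|$ for some columns $u_1,\dots,u_r$. By Hölder's inequality, every such $U_w$ has $L^2$ norm at most $(Cr)^r\sqrt p$.

When $l=1$, some column of $G$ occurs exactly once, because $r\ge4$. Conditionally on everything else, $U_w$ is then centred normal with variance at most $Cp^{-1}\sum_a\prod_t Z_{au_t}^2$, the product running over the other $r-1$ positions. Its $L^2$ norm is at most $(Cr)^r$. Sum these bounds and use $(Cr)^r=n^{o(1)}$. ∎

### B.3. Proof of Lemma A.3

We use the truncated second moment method (see Ingster and Suslina, 2003). Put $h=a^2p/g$, so that $gh^{3/2}\to0$. The likelihood ratio $\mathcal L_{ij}$ of a complete group satisfies
$$\mathbb E_0\{(\mathcal L_{ij}-1-aW_{ij})^2\mid R\}=(1-a^2)^{-R}-1-a^2R.$$
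The right side has expectation $O(h^2)$. Also $\|aW_{ij}\|_{L^4}=O(\sqrt h)$. By conditional Jensen, the likelihood ratio of $\mathcal O$ is
$$\ell_{ij}=1+as_{ij}+r_{ij},\qquad s_{ij}=\mathbb E_0(W_{ij}\mid\mathcal O),$$
where $s_{ij}$ and $r_{ij}$ are centred, $\|as_{ij}\|_{L^4}=O(\sqrt h)$ and $\|r_{ij}\|_{L^2}=O(h)$.

For distinct pairs, flip the sign of a coordinate that belongs to only one of them. This shows that $\mathbb E_0s_{ij}s_{kl}=0$, and hence $\mathbb E_0\ell_{ij}\ell_{kl}=1+O(h^{3/2})$. The products $\Lambda_{ij}$ of $\ell_{ij}$ over the $g$ groups thus satisfy $\mathbb E_0\Lambda_{ij}\Lambda_{kl}\to1$ uniformly.

For $0<\gamma<1$ and $x\ge-1$,
$$(1+x)^{1+\gamma}\le1+(1+\gamma)x+\tfrac12\gamma(1+\gamma)x^2+C(x^2\wedge|x|^3).$$
Consequently,
$$\mathbb E_0\ell_{ij}^{1+\gamma}\le1+\tfrac12\gamma(1+\gamma)a^2\mathcal I+O(h^{3/2}).$$
Let $\kappa=\limsup\delta'^2g\mathcal I/p<4$. For small fixed $\gamma$,
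$$\mathbb E_0\Lambda_{ij}1\{\Lambda_{ij}>n^{2-\gamma}\}\le n^{-\gamma(2-\gamma)+\gamma(1+\gamma)\kappa/2+o(1)}\to0.$$

The average of $\Lambda_{ij}1\{\Lambda_{ij}\le n^{2-\gamma}\}$ over pairs therefore has mean tending to one. Its second moment is at most $1+o(1)+n^{2-\gamma}/\binom n2$. It tends to one in $L^2$, so the untruncated average tends to one in $L^1$. ∎

## C. Proofs of the results in Section 3

### C.1. Proof of Lemma 3.1

The case $\beta=\infty$ is immediate. Otherwise, take a partition minimizing $\sum_S(\frac12\log\det B_S-\beta)$. Splitting a part cannot lower this sum, so every part is $\beta$-connected. Merging $r\ge2$ parts cannot lower it either, so their divergence $\iota_B$ is below $\beta(r-1)$. Both inequalities are strict because $\beta$ is not critical.

If a set meets $r\ge2$ parts, its induced partition has divergence below $\beta(r-1)$ by the data processing inequality. Such a set is not connected. The parts are therefore exactly the clusters. ∎

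### C.2. Proof of Theorem 3.2

*Step 1: a family of tests.* Fix integers $k\ge1$ and $K\ge3$ and a bounded continuous rule $q$. Split the columns of $Y$ into $K$ nearly equal folds. For every union $E$ of two folds, use the other $m$ columns as the pilot. Let $\hat C$ be their second moment matrix, and put $b=(1+1/K)\log p/m$.

Accept each set of at most $k$ variables that is $b$-connected for its submatrix of $\hat C$. Merge overlapping accepted sets, and break any resulting set of size above $k$ into singletons. Over the sets $S$ so obtained, put
$$\hat Q=\bigoplus_Sq(\hat C_S)=O'\operatorname{diag}(w)O,$$
where $O$ is orthogonal with the same blocks. Using disjoint sets $G\subset E$ as in (2.1), let
$$\hat V=p\sum_r\gamma_r\operatorname*{ave}_{|G|=r}U_w(OY_G)^2.$$
Reject if, for some $E$ and some $i\ne j$ in $E$,
$$(Y_i'\hat QY_j)^2>4(\hat V+p/K)\log n. \tag{C.1}$$

*Step 2: the variance estimate.* We claim that, under (A1) and (A.2),
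$$\hat V=V+o_P(p),\qquad V=\operatorname{tr}\{(\hat Q\Sigma)^2\}. \tag{C.2}$$
List the pilot first. Write $Y=Y^0(I+\Delta)$, where $I+\Delta$ is the upper triangular Cholesky factor of $\Gamma$ and $Y^0$ has independent $N(0,\Sigma)$ columns. Since $\|\Gamma-I\|_F\to0$,
$$\|\Delta\|_F\le C\|\Gamma-I\|_F\le Cn\log n/\sqrt p .$$
Both $O$ and $w$ depend only on the pilot columns of $Y^0$. Also $\sum_a|(Oy)_a|^t\le k^{t/2}\sum_a|y_a|^t$ for $t\ge2$. Lemma A.2 thus applies to $Z=OY^0$. It shows that replacing $Y$ by $Y^0$ changes each $U_w$ by an exponentially small amount in $L^2$.

The matrix $\tilde\Sigma=O\Sigma O'$ satisfies (A1) with constants depending on $k$. Given the pilot and $r$, the variables $U_w(OY_G^0)^2$ are independent. Their mean is $p^{-1}\sum_{a,b}w_aw_b\tilde\sigma_{ab}^r$, and their variance is at most $n^{o(1)}$. Since $V=\sum_{a,b}w_aw_b\tilde\sigma_{ab}^2$, the bound (A.3) proves (C.2).

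*Step 3: size and definition of $\phi^*$.* Under $H_0$, (A.5) holds with $|\theta_a|\le C$ and $V\le Cp$. Chernoff's bound gives, conditionally on the pilot,
$$\mathbb P\bigl\{(Y_i'\hat QY_j)^2>4(V+p/(2K))\log n\bigr\}\le2n^{-2-c}.$$
By (C.2) and a union bound, each test (C.1) has size tending to zero uniformly under (A1).

For each $k$, fix a countable uniformly dense family of continuous compactly supported rules on matrices of order at most $k$. Enumerate the resulting triples $(k,K,q)$. Choose $s_n\to\infty$ so slowly that the sum of the sizes of the first $s_n$ tests tends to zero uniformly under (A1) with $(c_0,c_1,\tau)=(s_n,s_n,2-1/s_n)$. Every fixed class (A1) is eventually contained in this one.

Let $\phi^*$ reject when $\mathcal E$ occurs or one of these $s_n$ tests rejects. This proves (i).

*Step 4: recovery of the clusters.* For (ii), assume (A.2) and pass to a subsequence on which $\bar\psi$ converges. Rescaling all blocks by a common factor changes neither the critical values nor (3.1), so $\bar\psi$ may again be absorbed.

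Let $\hat C^0$ be the pilot second moment matrix of $Y^0$. Then
$$(1-o(1))\hat C^0\preceq\hat C\preceq(1+o(1))\hat C^0.$$
Thus $\iota_{\hat C}$ and $\iota_{\hat C^0}$ differ by $o(1)$, uniformly over sets of at most $k$ variables.

Suppose that such a set meets $r\ge2$ true blocks, and let $\mathcal P$ be the induced partition. Its parts are independent. Order the variables part by part, and write each determinant as a product of residual sums of squares. This represents $\exp\{-2\iota_{\hat C^0}(\mathcal P)\}$ as a product of at most $k$ independent $\mathrm{Beta}((m-u)/2,v/2)$ variables with $1\le v\le u<k$. Their negative moments give
$$\mathbb E\exp\{(m-k)\iota_{\hat C^0}(\mathcal P)\}\le Cm^{k^2}.$$
Since $b$ is bounded away from zero, the set is accepted with probability at most $p^{-(r-1)(1+1/K-o(1))}$. Only $O(p^{r-1})$ such sets meet a given block. Hence, with probability tending to one, no accepted set links that block to another.

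Within a block $B$, the matrix $\hat C$ is consistent, uniformly over $B\in\mathbb B$. For finite $\beta$, we have $b\to\beta_K=\beta(K+1)/(K-2)$. The clusters of $B$ are therefore recovered with probability tending to one, unless $B$ has a critical value in $[\beta-1/K,\beta_K+1/K]$. By regularity, the $\pi$-measure of this closed exceptional set tends to zero as $K\to\infty$. For $\beta=\infty$ there are no exceptions.

Let $Q$ be the direct sum of $Q_q(B)$ over the true blocks, with $Q_q(B)=0$ if $\beta$ is critical for $B$. We have shown that
$$\lim_{K\to\infty}\limsup_{n\to\infty}p^{-1}\mathbb E\|\hat Q-Q\|_F^2=0. \tag{C.3}$$
More precisely, for fixed $K$ we have $p^{-1}\|\hat Q-Q\|_F^2\le\eta_K+o_P(1)$, with deterministic $\eta_K\to0$.

*Step 5: power.* The map $B\mapsto Q_q(B)$ is bounded and $\pi$-almost surely continuous. Therefore
$$p^{-1}\operatorname{tr}(Q\Sigma)\to u_q:=\bar k^{-1}\mathbb E_\pi\operatorname{tr}(Q_q(B)B),$$
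$$p^{-1}\operatorname{tr}\{(Q\Sigma)^2\}\to v_q:=\bar k^{-1}\mathbb E_\pi\operatorname{tr}\{(Q_q(B)B)^2\}.$$

Our countable family of rules gives the same infimum in (3.1). Indeed, one can approximate any rule in $L^2$ of the permutation-symmetrized cluster law and then average over permutations. Choose $q$ in the family with $\delta^2u_q^2>4v_q$, and then choose $K$ large.

With probability tending to one, a pair attaining $d_\Psi$ avoids the last column and so lies in some $E$. For this pair, Lemma A.1, (A.2), (C.2) and Step 4 show that (C.1) holds with probability tending to one. This test is part of $\phi^*$ for all large $n$. ∎

### C.3. Proof of Theorem 3.3

We add a small proportion of isolated clusters to the intact blocks. Inserting a block into the unlabelled data is then the same operation as inserting its clusters one by one. This forces the first-order effect of a block on any statistic to be nearly additive over its clusters.

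*Step 1: the prior.* Fix a small $\epsilon>0$, and put $\lambda=(1-2\epsilon)p/(g\bar k)$. Note that $\log\lambda/n\to\beta$. An *item* is a pair $(B,y)$ with $y\sim N(0,B\otimes\Psi)$. Each of $g$ independent groups contains three independent Poisson families of items.

- *Intact blocks* have mean number $\lambda$ and $B\sim\pi$.
- *Fragments* have intensity $\epsilon\lambda\nu$, where $\nu(\cdot)=\mathbb E\sum_{S\in\mathcal C_\beta(B)}1\{(B_S,y_S)\in\cdot\}$ for an intact block $(B,y)$. Here $y_S$ consists of the rows indexed by $S$.
- *Fillers* have mean number $3\epsilon p/g$ and $B=1$.

The observation $\mathcal O$ is the unordered collection of rows in a group, with the fillers flagged. Whitening each item shows that this is a model of the type in Lemma A.3.

Form $X$ by taking all unflagged rows, adding randomly chosen fillers to reach $p$ rows, and ordering the rows at random. This is possible with probability tending to one, and the operation does not depend on $\Psi$. Given the item covariances and these random choices, $X\sim N(0,\Sigma\otimes\Psi)$ with blocks of the required kind.

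If $\epsilon$ is small enough, then $\Sigma\in\mathcal B(\pi,\varepsilon)$ with probability tending to one. By Lemma A.3 with $\delta<\delta'<2\sqrt{A_\beta(\pi)}$, it suffices to prove
$$\limsup\sqrt{g\mathcal I/p}\le A_\beta(\pi)^{-1/2}+2\sqrt\epsilon. \tag{C.4}$$
From now on, $\Psi=I$.

*Step 2: Poisson expansion.* We have $W_{12}=\sum_{\text{items}}s(B,y)$, where $s(B,y)=y_{\cdot1}'B^{-1}y_{\cdot2}$. By duality, $\sqrt{\mathcal I}$ is the supremum of $\mathbb EFW_{12}$ over bounded functions $F(\mathcal O)$ with $\mathbb EF^2\le1$. Fix any sequence of such functions. For finite collections of rows $y^1,\dots,y^r$, define
$$f_r(y^1,\dots,y^r)=\sum_{T\subset\{1,\dots,r\}}(-1)^{r-|T|}\,\mathbb EF\Bigl(\mathcal O\cup\bigcup_{t\in T}y^t\Bigr).$$

Let $\Lambda$ be the intensity of all items in a group. The Fock space isometry for Poisson processes (Last and Penrose, 2011, Theorem 1.1) and the Mecke formula give
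$$\operatorname{Var}F=\sum_{r\ge1}\frac1{r!}\int f_r^2\,d\Lambda^{\otimes r},\qquad \mathbb EFW_{12}=\int f_1s\,d\Lambda.$$
The second identity uses $\int s\,d\Lambda=0$. With $(B,y)$ denoting one intact block, the first identity implies
$$\lambda\,\mathbb Ef_1(y)^2\le1,\qquad \int f_r^2\,d\nu^{\otimes r}\le r!\,(\epsilon\lambda)^{-r}. \tag{C.5}$$

Given $B$, the second moment of $s$ is the order of $B$. Fragments and fillers have at most $4\epsilon p/g$ rows in expectation, so Cauchy–Schwarz gives
$$\mathbb EFW_{12}\le\lambda\,\mathbb E\{f_1(y)s(B,y)\}+2\sqrt{\epsilon p/g}. \tag{C.6}$$

*Step 3: additivity over clusters.* The rows of $y$ are the union of those of its clusters. Möbius inversion therefore gives the exact identity
$$\rho_n:=f_1(y)-\sum_{S\in\mathcal C_\beta(B)}f_1(y_S)=\sum_{\mathcal P\subset\mathcal C_\beta(B),\ |\mathcal P|\ge2}f_{|\mathcal P|}\bigl((y_S)_{S\in\mathcal P}\bigr). \tag{C.7}$$
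By (C.5) and the first expression, $\sqrt\lambda\rho_n$ is bounded in $L^2$ for fixed $\epsilon$. We use the second expression to show that it tends to zero in probability.

For $\pi$-almost every $B$, the value $\beta$ is not critical and each cluster covariance $B_S$ lies in the support of the covariance marginal of $\nu$. Fix such a $B$ and a family $\mathcal P$ of $r\ge2$ clusters. Write $\varphi_M$ for the density of $N(0,M\otimes I_n)$, and $\bar\varphi$ for the density of the data marginal of $\nu$.

Every neighbourhood of $B_S$ has positive mass under that covariance marginal, which does not depend on $n$. Fix $\eta>0$. On the event $\|y_S\|_F^2\le Cn$, we have $\varphi_M(y_S)\ge e^{-\eta n}\varphi_{B_S}(y_S)$ for all $M$ in a small enough neighbourhood. Since $\eta$ is arbitrary,
$$\log\bar\varphi(y_S)\ge\log\varphi_{B_S}(y_S)-o_P(n).$$
By the law of large numbers over the $n$ columns, the event
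$$\mathcal G=\Bigl\{\varphi_{B_{\cup\mathcal P}}(y_{\cup\mathcal P})\le e^{n(\iota_B(\mathcal P)+\eta)}\prod_{S\in\mathcal P}\bar\varphi(y_S)\Bigr\}$$
then has conditional probability tending to one for every $\eta>0$. Changing measure on $\mathcal G$ and using (C.5),
$$\lambda\,\mathbb E\bigl\{f_r((y_S)_{S\in\mathcal P})^21_{\mathcal G}\mid B\bigr\}\le r!\,\epsilon^{-r}\lambda^{-(r-1)}e^{n(\iota_B(\mathcal P)+\eta)}.$$
By Lemma 3.1, the right side tends to zero for small $\eta$. There are finitely many families $\mathcal P$. Dominated convergence over $B$ now gives $\sqrt\lambda\rho_n\to0$ in probability.

*Step 4: projection of the score.* Equip symmetric matrix functions of $B$ with the inner product
$$\langle M_1,M_2\rangle=\mathbb E_\pi\operatorname{tr}(M_1BM_2B).$$
Let $Q^*$ be the projection of $B^{-1}$ onto the closure of the linear space $\{Q_q\}$, and put $M=B^{-1}-Q^*$. Since $\langle B^{-1},Q_q\rangle=\mathbb E_\pi\operatorname{tr}(Q_qB)$, definition (3.1) gives $\langle Q^*,Q^*\rangle=\bar k/A_\beta(\pi)$.

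Split the score as $s=s^*+s^\perp$, where $s^*=y_{\cdot1}'Q^*y_{\cdot2}$ and $s^\perp=y_{\cdot1}'My_{\cdot2}$. By (C.5),
$$\sqrt\lambda\,\mathbb E\{f_1(y)s^*\}\le\sqrt{\bar k/A_\beta(\pi)}. \tag{C.8}$$

For a positive definite $H$ and $z\sim N(0,H\otimes I_n)$, let $q_f(H)$ be the symmetric part of
$$H^{-1}\mathbb E\{f_1(z)z_{\cdot1}z_{\cdot2}'\}H^{-1}.$$
This is a rule, because $f_1$ is bounded and ignores the order of the rows.

Given $B$ and $y_S$, the columns $y_{\cdot1}$ and $y_{\cdot2}$ are independent, with means $B_{\cdot S}B_S^{-1}y_{S1}$ and $B_{\cdot S}B_S^{-1}y_{S2}$. It follows that
$$\mathbb E\Bigl\{s^\perp\sum_{S\in\mathcal C_\beta(B)}f_1(y_S)\Bigr\}=\langle M,Q_{q_f}\rangle=0.$$

The variable $s^\perp$ is square integrable, and its law does not depend on $n$. By Step 3, $\sqrt\lambda\rho_n$ is bounded in $L^2$ and tends to zero in probability. Hence
$$\sqrt\lambda\,\mathbb E\{f_1(y)s^\perp\}=\mathbb E\{\sqrt\lambda\rho_n\,s^\perp\}\to0.$$
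Combining this with (C.6), (C.8) and $\lambda\bar k\le p/g$ proves (C.4). ∎

### C.4. Proof of Corollary 3.4

If $\log p=o(n)$, apply Theorems 2.2 and 2.3 with $\alpha\to0$ slowly.

Otherwise, pass to a subsequence on which $\log p/n\to\beta\in(0,\infty]$. Let $\pi$ be the point mass at the $2\times2$ correlation matrix with off-diagonal entry $\rho>0$. Take $\rho$ so small that this matrix satisfies (A1) and $-\frac12\log(1-\rho^2)<\beta$.

Its clusters are singletons, so $A_\beta(\pi)=1+\rho^2$. The matrices allowed in the last sentence of Theorem 3.3 all satisfy (A1). Thus (a) fails for $2<\delta<2\sqrt{1+\rho^2}$. ∎

## References

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* 131.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* 36.

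Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *J. R. Stat. Soc. B* 76.

Chan, C., Al-Bashabsheh, A., Zhou, Q., Kaced, T. and Liu, T. (2016). Info-clustering: a mathematical theory for data clustering. *IEEE Trans. Mol. Biol. Multi-Scale Commun.* 2.

Chen, X. and Liu, W. (2018). Testing independence with high-dimensional correlated samples. *Ann. Statist.* 46, 866–894. arXiv:1703.08843.

Dai, O. E., Cullina, D. and Kiyavash, N. (2019). Database alignment with Gaussian features. *Proc. AISTATS*.

Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Stat.* 3.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* 38.

Hoff, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. *J. Multivariate Anal.* 152. arXiv:1512.09020.

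Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* 150.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Narayanan, H. (1991). The principal lattice of partitions of a submodular function. *Linear Algebra Appl.* 144.

Pan, G., Gao, J. and Yang, Y. (2014). Testing independence among a large number of high-dimensional random vectors. *J. Amer. Statist. Assoc.* 109.

Statulevičius, V. A. (1966). On large deviations. *Z. Wahrsch. Verw. Gebiete* 6.

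Wang, H., Liu, B., Feng, L. and Ma, Y. (2023). Fisher's combined probability test for cross-sectional independence in panel data models with serial correlation. arXiv:2309.08543.
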